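# Variance-reduced zeroth-order search over nonsmooth stochastic landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PVRE method of Pei et al. finds an $\epsilon$-stationary point of a stochastic objective with $\tilde{\mathcal O}(n\epsilon^{-3})$ function evaluations, provided that every component is smooth and the objective has a bounded gradient. We obtain the same complexity, with any initial step-size and no gradient bound, for components that need not be differentiable. It suffices that they are weakly convex and that their subgradients are Lipschitz in the first moment. The latter condition holds automatically, at the cost of a factor $\sqrt n$, whenever the expected objective is smooth. We then remove smoothness altogether. For Lipschitz weakly convex components, $\tilde{\mathcal O}(n^{3/2}\epsilon^{-7/2})$ evaluations suffice to make the gradient of the Moreau envelope at most $\epsilon$. To our knowledge, the best previous exponent of $1/\epsilon$ was 4 in each of these nonsmooth settings.

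---

This paper studies the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)].\tag{1}$$

An algorithm may draw samples $\xi$, store them, and evaluate $F(x;\xi)$ exactly at points of its choice. Its cost is the number of evaluations.

Pei et al. [1] proved that PVRE reaches an expected gradient norm of $\epsilon$ within $\tilde{\mathcal O}(n\epsilon^{-3})$ evaluations from any initial step-size. Like other recursive variance-reduction methods [2, 3], PVRE relies on the gradients of one sample at two nearby points being close in mean square. Its authors describe componentwise smoothness as restrictive but central to the rate, and the hinge loss in their experiments violates it. Without such a condition, the standard bound is $\mathcal O(n\epsilon^{-4})$, obtained from stochastic gradient methods [4, 5] and finite differences. Some structure is needed to do better, since Xia and Yuan [6] proved an $\Omega(n\epsilon^{-4})$ lower bound for smooth stochastic problems even with sample reuse.

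We show that weak convexity, a one-sided form of smoothness, supplies this structure.

| Components | Objective $f$ | Standard bound | This paper |
|---|---|---|---|
| Weakly convex, subgradients Lipschitz in mean | Smooth | $\mathcal O(n\epsilon^{-4})$ | $\tilde{\mathcal O}(n\epsilon^{-3})$ |
| Weakly convex | Smooth | $\mathcal O(n\epsilon^{-4})$ | $\tilde{\mathcal O}(n^{3/2}\epsilon^{-3})$ |
| Weakly convex and Lipschitz | Possibly nonsmooth | $\mathcal O(n\epsilon^{-4})$ | $\tilde{\mathcal O}(n^{3/2}\epsilon^{-7/2})$ |

The first class strictly contains the class treated in [1]. Two ideas lead to these bounds: 1) a few distant evaluations reveal which samples can have a steep kink nearby, so those samples can be given priority before the iterates reach the kink; 2) when $f$ itself has kinks, a population that certifies the solution of one proximal problem is a good control variate for later ones.

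**Notations.** $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\mathcal N$ is the standard Gaussian law on $\mathbb R^n$. The letter $C$ denotes absolute constants that may change between lines. The algorithms use a sufficiently large absolute integer $C_0$, on which the constants $C$ do not depend. If $d=0$, then $d/\|d\|$ means any fixed unit vector. For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$.

## Preliminaries and assumptions

We recall how function values approximate subgradients and how stationarity is measured without smoothness. The propositions in this section are proved in Appendix A.

### Weak convexity and finite differences

**Definition 1** (*Weak convexity*). A function $\psi$ is $L$-weakly convex if $\psi+\frac L2\|\cdot\|^2$ is convex.

For $L$-weakly convex components, fix a jointly measurable selection of subgradients $g(x;\xi)$. Then

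$$D_\xi(y,x):=F(y;\xi)-F(x;\xi)-\langle g(x;\xi),y-x\rangle+\tfrac L2\|y-x\|^2\ge0.\tag{2}$$

Taking expectations shows that $\mathbb E g(x;\xi)=\nabla f(x)$ wherever $f$ is differentiable. For a radius $\eta>0$ and the coordinate vectors $\mathbf e_i$, define

$$\delta_vF(x;\xi)=\frac{F(x+\eta v;\xi)-F(x-\eta v;\xi)}{2\eta},\qquad \hat g(x;\xi)=\sum_{i=1}^n\delta_{\mathbf e_i}F(x;\xi)\,\mathbf e_i .$$

**Proposition 1** (*Finite-difference error*). *If the components are $L$-weakly convex and $f$ is $\Lambda$-smooth with $\Lambda\ge L$, then*

$$\mathbb E|\delta_vF(x;\xi)-\langle g(x;\xi),v\rangle|\le\Lambda\eta\|v\|^2,\qquad \mathbb E\|\hat g(x;\xi)-g(x;\xi)\|\le n\Lambda\eta .$$

### Moreau envelope

For an $L$-weakly convex $f$, let $M(x)=\min_y\{f(y)+L\|y-x\|^2\}$, and let $p(x)$ be the minimizer. We use the following standard facts (see [5]). The map $p$ is 2-Lipschitz, $\nabla M(x)=2L(x-p(x))$ is a subgradient of $f$ at $p(x)$, and

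$$M(x')\le M(x)+\langle\nabla M(x),x'-x\rangle+L\|x'-x\|^2.\tag{3}$$

The quantity $\|\nabla M(x)\|$ is the usual stationarity measure for weakly convex problems. If $f$ is $L$-smooth, it is within a factor of two of $\|\nabla f(x)\|$.

### Assumptions

Throughout, $F(x;\cdot)$ is integrable for every $x$.

**Assumption 1** (*Lower bound*). $f\ge f_*$. We write $\Delta_f=f(x_0)-f_*$.

**Assumption 2** (*Weak convexity*). Every $F(\cdot;\xi)$ is $L$-weakly convex, where $L>0$.

**Assumption 3** (*Bounded variance*). $\mathbb E\|g(x;\xi)-\mathbb Eg(x;\xi)\|^2\le\sigma^2$ for all $x$.

**Assumption 4** (*Lipschitz subgradients in mean*). $\mathbb E\|g(x;\xi)-g(y;\xi)\|\le L\|x-y\|$ for all $x,y$.

Componentwise $L$-smoothness, as assumed in [1], implies Assumptions 2 and 4. These two assumptions in turn make $f$ $L$-smooth: the map $\mathbb Eg$ is $L$-Lipschitz, and (2), applied in both directions, shows that it is the gradient of $f$. There is also a converse.

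**Proposition 2** (*Smoothness of $f$ suffices*). *If Assumptions 2 and 3 hold and $f$ is $L$-smooth, then Assumption 4 holds with $7\sqrt nL$ in place of $L$.*

For nonsmooth $f$, we replace Assumptions 3 and 4 by the following condition.

**Assumption 5** (*Lipschitz components*). Every $F(\cdot;\xi)$ is $G$-Lipschitz.

## LAVR: Look-ahead variance reduction

We first develop the method for smooth $f$ and then its proximal counterpart. The lemmas are proved in Appendix B.

### Normalized descent with dyadic corrections

Fix a step-size $\gamma>0$ and the lattice $\Gamma=x_0+\frac{\gamma}{4\sqrt n}\mathbb Z^n$. Given a gradient estimate $d_t$, set

$$x_{t+1}=\text{a point of }\Gamma\text{ nearest to }x_t-\frac\gamma2\frac{d_t}{\|d_t\|}.\tag{4}$$

Rounding limits the number of possible iterates, which will allow samples to be reused.

**Lemma 1** (*Progress in one step*). *If $f$ is $L$-smooth, then $\|x_{t+1}-x_t\|\le\gamma$ and*

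$$f(x_{t+1})\le f(x_t)-\tfrac38\gamma\|\nabla f(x_t)\|+\gamma\min\{\|d_t-\nabla f(x_t)\|,\|\nabla f(x_t)\|\}+\tfrac L2\gamma^2 .$$

We divide time into epochs of length $q=2^\ell\ge8$. At the start of an epoch, $d_t$ is computed afresh. At other times, it equals $d_{t^-}$ plus an estimate of $\nabla f(x_t)-\nabla f(x_{t^-})$. Each $d_t$ therefore contains at most $\ell$ corrections. Put

$$R=q\gamma,\qquad k=C_0\ell,\qquad \eta=\frac{\gamma}{n^2q^4},\qquad \omega=L\gamma+\frac\sigma q .$$

The quantity $\omega$ is used only in the analysis.

### Estimating corrections with look-ahead scores

Consider a list of $N$ weighted samples $(\xi_i,\alpha_i)$ with scores $w_i\ge0$ of mean $\bar w$. To *resample* an entry, draw the index $i$ with probability

$$\pi_i=\frac1{2N}\Big(1+\frac{w_i}{\bar w}\Big)$$

and return $(\xi_i,\alpha_i/(N\pi_i))$. If $\bar w=0$, take $\pi_i=1/N$. Repeated draws are independent.

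**Lemma 2** (*Resampling*). *Let $X_1,\dots,X_N$ be vectors, and let $Y=X_i/(N\pi_i)$ with $i\sim\pi$. For every $\theta>0$,*

$$\mathbb EY=\frac1N\sum_iX_i,\qquad \mathbb E\|Y\|=\frac1N\sum_i\|X_i\|,\qquad \mathbb E\|Y\|^2\le\frac{2(\bar w+\theta)}N\sum_i\frac{\|X_i\|^2}{w_i+\theta}.$$

Let $z$ be the first iterate of an epoch. A *pool* consists of $N=q^2\ell^2$ fresh samples of weight one, fresh perturbations $v_1,\dots,v_k\sim\mathcal N$, and the scores

$$w_i=\frac1{kR}\sum_{a=1}^k\big|F(z+2Rv_a;\xi_i)+F(z-2Rv_a;\xi_i)-2F(z;\xi_i)\big|.\tag{5}$$

Given a pool, the procedure $\mathrm{Estimate}(x,y,j)$ has three steps.

1. Resample $b_1=nq2^j\ell^2$ entries using the scores (5).
2. Draw $u_1,u_2\sim\mathcal N$. Give each resulting entry $(\xi,\alpha)$ the score $\alpha\big(\sum_{a=1}^2(\delta_{u_a}F(x;\xi)-\delta_{u_a}F(y;\xi))^2\big)^{1/2}$. Resample $b_2=4^j\ell^2$ entries using these scores.
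3. Return the average of $\alpha(\hat g(x;\xi)-\hat g(y;\xi))$ over these $b_2$ entries.

Only the last step spends order $n$ evaluations per entry. For $j<\ell$, the cost is $8b_1+4nb_2=\mathcal O(nq2^j\ell^2)$.

**Lemma 3** (*Accuracy of one estimate*). *Suppose Assumptions 2–4 hold. Fix $0\le j<\ell$ and $x,y\in B(z,R)$ with $\|x-y\|\le2^j\gamma$. With probability at least $0.9$ over the pool and the procedure, $\mathrm{Estimate}(x,y,j)$ is within $C\omega/\ell$ of $\nabla f(x)-\nabla f(y)$.*

The iterates depend on the pools, so Lemma 3 cannot be applied to them directly. We therefore build $nk$ independent pools per epoch. The procedure $\mathrm{Correct}(x,y,j)$ runs $\mathrm{Estimate}$ $k$ times, each time on a pool chosen independently and uniformly. It returns the output that is the center of the smallest ball containing more than half of the outputs.

**Lemma 4** (*Reuse of pools*). *Suppose Assumptions 2–4 hold. Conditionally on the history before an epoch, with probability at least $1-1/q$, every call $\mathrm{Correct}(x_t,x_{t^-},j(t))$ in that epoch has error at most $C\omega/\ell$.*

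### Certified populations for nonsmooth objectives

For nonsmooth $f$, we descend on $M$ and track the proximal point. A very small Gaussian smoothing, specified below, lets us assume that $f$ is differentiable. Its smoothness constant affects only the finite-difference radius.

Let the centers satisfy $\|x_{t+1}-x_t\|\le\gamma$, and define

$$\phi_t(y)=f(y)+L\|y-x_t\|^2,\qquad p_t=p(x_t),\qquad H_t=\phi_t-\phi_t(p_t),$$

$$h=\tfrac12L\gamma^2,\qquad K_t=\{y:H_t(y)\le h\}.$$

Since $\phi_t$ is $L$-strongly convex, $K_t\subseteq B(p_t,\gamma)$. A *population* is a finite list of points with the uniform distribution. We call a population $P_t$ *certified* if

$$P_t\subseteq B(p_t,7\gamma)\quad\text{and}\quad \mathbb E_{a\sim P_t}\langle\nabla\phi_t(a),a-y\rangle\le h\ \text{ for all }y\in K_t.\tag{6}$$

Taking $y=p_t$ and using convexity shows that the mean of a certified population lies in $K_t$.

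**Lemma 5** (*Populations as control variates*). *Suppose Assumption 2 holds, $s<t$, and $P_s$ is certified. For all $y,y'\in B(p_t,7\gamma)$,*

$$\mathbb E_{a\sim P_s,\,\xi}\big|F(y;\xi)-F(y';\xi)-\langle g(a;\xi),y-y'\rangle\big|\le C\big(H_t(y)+H_t(y')+(t-s)^2h\big).$$

This bound is strong only in directions along which $\phi_t$ grows slowly, so we need a solver that adapts to direction. We use the online Newton step [7].

The routine $\mathrm{ONS}(B,\hat v,b,\lambda)$ starts at the center $a_1$ of a ball $B$ of radius $\rho$, with $A_0=I/(\lambda\rho^2)$. At step $i$ it draws $\hat v_i=\hat v(a_i)$ and sets $A_i=A_{i-1}+\lambda\hat v_i\hat v_i^\top$. The point $a_{i+1}$ is the projection of $a_i-A_i^{-1}\hat v_i$ onto $B$ in the $A_i$-norm. The output is the population $(a_1,\dots,a_b)$.

**Lemma 6** (*Inner solver*). *Let $v_i$ be adapted random vectors with $\|v_i\|\le V$. Let $b\ge2$, $\ell>0$, $0<\lambda\le1/(2\rho V)$ and $\zeta\le V$. Write $r_i=\langle v_i,a_i-y\rangle$, and let $\mathbb E_i$ condition on the history before the $i$-th draw. Outside an event of probability at most $e^{-\ell}$, the following holds. If $\|\hat v_i-v_i\|\le\zeta$ for all $i$, then for all $y\in B$,*

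$$\frac1b\sum_{i=1}^b\big(\mathbb E_ir_i-3\lambda\,\mathbb E_ir_i^2\big)\le\frac{C(n\log b+\ell)}{\lambda b}+5\rho\zeta .$$

### Main results

We now assemble the two algorithms. Both theorems are proved in Appendix C.

> **Algorithm 1 (LAVR).** Input: $x_0$, $\gamma>0$, $q=2^\ell\ge8$, and a multiple $T$ of $q$.
>
> For $t=0,\dots,T-1$:
> 1. If $q\mid t$, set $z=x_t$, build $nk$ new pools, and let $d_t$ average $\hat g(z;\xi)$ over $q^2$ fresh samples.
> 2. Otherwise, set $d_t=d_{t^-}+\mathrm{Correct}(x_t,x_{t^-},j(t))$.
> 3. Compute $x_{t+1}$ by (4).

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 uses $\mathcal O(nTq\log^4q)$ function evaluations, and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{4\Delta_f}{\gamma T}+C\Big(L\gamma+\frac\sigma q\Big).$$

**Remark** (*Function evaluation complexity*). For any $\gamma_0>0$, take $\gamma=\gamma_0/q$ and $T=q^2$. The bound becomes

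$$\frac Cq\Big(\frac{\Delta_f}{\gamma_0}+\gamma_0L+\sigma\Big)\tag{7}$$

at a cost of $\mathcal O(nq^3\log^4q)$. This is the $\tilde{\mathcal O}(n\epsilon^{-3})$ guarantee of [1], and it requires no knowledge of the problem constants. If the constants are known, taking $\gamma=\Theta(\epsilon/L)$ and $q=\Theta(1+\sigma/\epsilon)$ gives the leading term $\tilde{\mathcal O}(nL\Delta_f\sigma\epsilon^{-3})$.

**Remark** (*Dropping Assumption 4*). Suppose only that Assumptions 1–3 hold and that $f$ is $L$-smooth. By Proposition 2, the choice $\gamma=\gamma_0/(q\sqrt n)$ and $T=q^2\lceil\sqrt n\rceil$ again gives (7). The complexity is then $\tilde{\mathcal O}(n^{3/2}\epsilon^{-3})$.

The second algorithm takes $L$, $G$, a horizon $T$, and a power of two $\kappa\ge n$. Its parameters are

$$\gamma=\frac G{L\kappa},\qquad \ell=C_0+\lceil2\log_2(\kappa T)\rceil,\qquad \zeta=\frac{L\gamma}{\ell^2},\qquad \mu=\frac{L\gamma^2}{G\sqrt n},$$

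and $q$ is the power of two with $q\le\sqrt{\kappa/n}<2q$.

We attach an independent $u\sim\mathcal N$ to each sample and replace $F(x;\xi)$ by $F(x+\mu u;\xi)$. This preserves Assumptions 1, 2 and 5. By [8], the new objective differs from the old one by at most $\mu G\sqrt n=L\gamma^2$ and is $\Lambda$-smooth with $\Lambda=\sqrt nG/\mu\ge L$. Each $\hat g$ is projected onto $B(0,G)$, which cannot increase its error. We take $\eta=\zeta/(n\Lambda\kappa N_g)$, where $N_g$ is the deterministic number of calls to $\hat g$ below.

> **Algorithm 2 (Proximal variant).** Every draw uses a fresh sample $\xi$ and fresh draws from the populations involved.
>
> Set $y=x_0$. For $s=\kappa\gamma,\kappa\gamma/2,\dots,\gamma$, compute
> $$P_0=\mathrm{ONS}\big(B(y,2s),\ \hat v,\ n\kappa^2\ell^3,\ (32Gs\kappa\ell)^{-1}\big),\qquad \hat v(a)=\hat g(a;\xi)+2L(a-x_0),$$
> and replace $y$ by the mean of $P_0$.
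>
> For $t=0,\dots,T-1$:
> 1. If $t\ge1$, set $P_t=\mathrm{ONS}\big(B(y_{t-1},4\gamma),\ \hat v,\ n\kappa\ell^4,\ (160G\gamma\ell^2)^{-1}\big)$, where
> $$\hat v(a)=\hat g(a;\xi)-\hat g(a';\xi)+d_{t-1}+2L(a-x_t),\qquad a'\sim P_{t-1}.$$
> 2. Let $y_t$ be the mean of $P_t$, and set $x_{t+1}=x_t-\gamma(x_t-y_t)/\|x_t-y_t\|$.
> 3. If $q\mid t$, let $d_t$ average $\kappa^2\ell^3$ draws of $\hat g(a;\xi)$ with $a\sim P_t$. Otherwise, let $d_t-d_{t^-}$ average $n\kappa4^{j(t)}\ell^5$ draws of $\hat g(a;\xi)-\hat g(a';\xi)$ with $a\sim P_t$ and $a'\sim P_{t^-}$.

**Theorem 2.** *Under Assumptions 1, 2 and 5, Algorithm 2 uses $\tilde{\mathcal O}(n^{3/2}\kappa^{3/2}T+n^2\kappa^2)$ function evaluations. The Moreau envelope of the original objective satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla M(x_t)\|\le\frac{\Delta_f}{\gamma T}+CL\gamma .$$

**Remark** (*Function evaluation complexity*). Let $n\le G/\epsilon$, and take $\kappa=\Theta(G/\epsilon)$ and $T=\Theta(1+L\Delta_f/\epsilon^2)$. Accuracy $\epsilon$ then costs

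$$\tilde{\mathcal O}\big(n^{3/2}G^{3/2}L\Delta_f\,\epsilon^{-7/2}+n^2G^2\epsilon^{-2}\big).$$

For $n>G/\epsilon$, the standard bound $\mathcal O(nG^2L\Delta_f\epsilon^{-4})$ is already smaller. With a subgradient oracle, the cost of Algorithm 2 is divided by $n$. Thus the exponent 4 in [5] also improves in the first-order model, at the price of a dimension factor.

## Examples

Two examples illustrate the scope of the results.

**Robust regression and hinge losses.** Let $F(x;z,y)=|c(x;z)-y|$, where $c(\cdot;z)$ is $G$-Lipschitz and $L_0$-smooth. The components are $L_0$-weakly convex and $G$-Lipschitz, so Theorem 2 applies. The same is true of the hinge loss $\max\{0,1-yc(x;z)\}$ with $y=\pm1$.

In the regression model, suppose also that the conditional density of $y$ given $z$ is at most $\varrho$. The residuals at $x$ and $x'$ then have different signs with probability at most $\varrho G\|x-x'\|$. Hence Theorem 1 applies with $L=L_0+2\varrho G^2$.

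**Rare steep kinks.** Let $n=1$ and $0<\tau<1$. With probability $\tau^2$, let $F(x;\xi)=|x-\beta|/\tau$ with $\beta$ uniform on $[0,\tau]$. Otherwise let $F=0$. Assumptions 1–4 hold with $\sigma=1$ and $L=2$ for every $\tau$, but

$$\mathbb E|g(\tau;\xi)-g(0;\xi)|^2=4 .$$

The class in Theorem 1 therefore has no uniform mean-square modulus of continuity. Plain gradient differences can be as noisy as raw gradients at arbitrarily short distances, which is why LAVR uses the scores (5).

## Related work

SPIDER-SZO [2] attains $\mathcal O(n\epsilon^{-3})$ for smooth components. In the first-order model, Jiang et al. [9] give an adaptive rate without logarithms under mean-square smoothness. Fradin et al. [10] study weaker moment versions of smoothness, and their first-moment case recovers the rate without variance reduction. Without average smoothness, the known rate of STORM is $T^{-1/4}$ [11]. For weakly convex problems, the bounds in [5, 12] have exponent 4. Kornowski and Shamir [13] obtain $\mathcal O(n\delta^{-1}\epsilon^{-3})$ for Lipschitz components under the different criterion of $(\delta,\epsilon)$-Goldstein stationarity.

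Several of our tools come from earlier work:

- Dyadic corrections follow nested and tree-based variance reduction [14, 15].
- Resampling is gradient importance sampling [16] with a defensive mixture [17].
- Answering adaptive queries from random members of a large collection of estimators follows [18]. The selection rule is the robust distance approximation described in [19].
- Finite differences for nonsmooth convex functions were analyzed in [20].
- Lemma 6 is a form of the second-order regret bounds in [7, 21].

The contributions here are the look-ahead scores, the control variate of Lemma 5, and the resulting complexity bounds.

## Conclusion

The $\tilde{\mathcal O}(n\epsilon^{-3})$ complexity of PVRE can be attained without differentiable components or a gradient bound. For Lipschitz components, weak convexity alone lowers the exponent of $1/\epsilon$ from 4 to $7/2$.

The gain lies in the larger function classes. For smooth components, Algorithm 1 has more logarithmic factors than [1, 2], and it stores samples and fixes its horizon in advance. We do not prove that the factor $n^{3/2}$ or the exponent $7/2$ is optimal.

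## Appendix A. Proofs of the propositions

Define

$$Q_\xi(x,v)=D_\xi(x+v,x)+D_\xi(x-v,x)=F(x+v;\xi)+F(x-v;\xi)-2F(x;\xi)+L\|v\|^2 .$$

Then $Q_\xi\ge0$. If $f$ is $\Lambda$-smooth with $\Lambda\ge L$, then $\mathbb EQ_\xi(x,v)\le2\Lambda\|v\|^2$.

Next, fix $x$ and $z$, and put $c=g(x;\xi)-g(z;\xi)+L(x-z)$. Expanding (2) gives

$$D_\xi(y,z)=D_\xi(y,x)+D_\xi(x,z)+\langle c,y-x\rangle .$$

Since every $D_\xi$ is nonnegative,

$$D_\xi(y,z)\ge\max\{0,\langle c,y-x\rangle\}\quad\text{for all }y.\tag{8}$$

**Proof of Proposition 1.** We have

$$2\eta\,|\delta_vF(x;\xi)-\langle g(x;\xi),v\rangle|=|D_\xi(x+\eta v,x)-D_\xi(x-\eta v,x)|\le Q_\xi(x,\eta v).$$

Taking expectations gives the first claim. Summing over the coordinate vectors gives the second. ∎

**Proof of Proposition 2.** Let $r=\|x-z\|>0$, and take $y=x+rv/\sqrt n$ in (8), with $v\sim\mathcal N$. The expectation of the right side is $r\,\mathbb E\|c\|/\sqrt{2\pi n}$. The expectation of the left side is at most $L\,\mathbb E\|y-z\|^2=2Lr^2$. Therefore

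$$\mathbb E\|g(x;\xi)-g(z;\xi)\|\le(2\sqrt{2\pi n}+1)Lr\le7\sqrt nLr.\qquad∎$$

## Appendix B. Proofs of the lemmas

**Proof of Lemma 1.** Rounding moves a point by at most $\gamma/8$, so the step has length at most $\gamma$. For any vectors $w$ and $d$,

$$\langle w,d/\|d\|\rangle\ge\|w\|-2\min\{\|d-w\|,\|w\|\}.\tag{9}$$

Apply this with $w=\nabla f(x_t)$ in the smoothness inequality. Rounding contributes at most $\frac\gamma8\|\nabla f(x_t)\|$ to the linear term, which gives the claim. ∎

**Proof of Lemma 2.** The two identities follow by summing over $i$. For the inequality, combine

$$\mathbb E\|Y\|^2=\frac1N\sum_i\frac{\|X_i\|^2}{N\pi_i}\qquad\text{with}\qquad N\pi_i\ge\frac{w_i+\theta}{2(\bar w+\theta)}.\qquad∎$$

**Proof of Lemma 3.** We apply Markov's inequality fewer than twenty times, sometimes conditionally, each time with failure probability $1/400$. One further event will fail with probability at most $1/20$. Put $r=2^j\gamma$ and $X_i=g(x;\xi_i)-g(y;\xi_i)$.

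*The pool.* The absolute second difference along $v$ is at most $Q_\xi(z,v)+L\|v\|^2$, so $\mathbb Ew_i\le12nLR$. By Assumptions 3 and 4 and Markov's inequality, we may assume

$$\Big\|\frac1N\sum_iX_i-\nabla f(x)+\nabla f(y)\Big\|\le\frac{C\sigma}{q\ell},\qquad \frac1N\sum_i\|X_i\|\le CLr,$$

$$\bar w\le CnLR,\qquad \frac1k\sum_a\|v_a\|^2\le Cn .$$

Fix a sample $\xi_i$, and let $c$ be as in (8) for the points $x$ and $z$. Applying (8) at $z\pm2Rv_a$ gives

$$Q_{\xi_i}(z,2Rv_a)\ge2R|\langle c,v_a\rangle|-R\|c\| .$$

Given $\xi_i$, the events $|\langle c,v_a\rangle|\ge\|c\|$ are independent, and each has probability at least $0.3$. By Hoeffding's inequality, at least $k/5$ of them occur, except with probability $e^{-k/50}$. In that case, averaging over $a$ gives

$$\|c\|\le5w_i+\frac{20LR}k\sum_a\|v_a\|^2 .$$

The same argument applies with $y$ in place of $x$. For large $C_0$ we have $2Ne^{-k/50}\le1/20$. We may therefore assume

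$$\|X_i\|\le C(w_i+nLR)\quad\text{for all }i.\tag{10}$$

*First resampling.* Let $Y_1,\dots,Y_{b_1}$ be the weighted exact differences after step 1. Lemma 2 with $\theta=nLR$, together with (10), bounds their second moment given the pool by $CnL^2Rr$. Hence we may assume that their average differs from the pool average by at most

$$C\sqrt{nL^2Rr/b_1}=CL\gamma/\ell .$$

*Second resampling.* Let $\nu_m=(\langle Y_m,u_1\rangle^2+\langle Y_m,u_2\rangle^2)^{1/2}$, and let $\hat\nu_m$ be the computed score. Given $Y_m\ne0$, the ratio $\nu_m/\|Y_m\|$ has the chi distribution with two degrees of freedom. Both this ratio and its reciprocal have mean $\sqrt{\pi/2}$. Unconditionally, $\mathbb E\|Y_m\|\le Lr$. We may thus assume

$$\frac1{b_1}\sum_m\nu_m\le CLr,\qquad \frac1{b_1}\sum_{m:Y_m\ne0}\frac{\|Y_m\|^2}{\nu_m}\le CLr .$$

Resampling preserves the mean of any weighted quantity. Proposition 1 therefore gives

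$$\mathbb E\sum_m|\hat\nu_m-\nu_m|\le4b_1nL\eta\le4L\gamma .$$

So we may assume that $|\hat\nu_m-\nu_m|\le\theta$ for all $m$, where $\theta=CL\gamma$. Lemma 2 with this $\theta$ bounds the second moment of a twice-resampled difference by $CL^2r^2$. The second resampling thus adds an error of at most $CLr/\sqrt{b_2}=CL\gamma/\ell$.

*Finite differences.* Replacing $g$ by $\hat g$ in step 3 adds an error of mean at most $2nL\eta\le L\gamma/\ell$. A last use of Markov's inequality and the triangle inequality completes the proof. ∎

**Proof of Lemma 4.** The lattice cubes centered in $B(z,R)$ lie in $B(z,2R)$, whose volume is at most $(CR/\sqrt n)^n$. Hence $|\Gamma\cap B(z,R)|\le(Cq)^n$. At most $\ell(Cq)^{2n}$ lattice triples $(x,y,j)$ satisfy the conditions of Lemma 3, and they include every triple queried during the epoch.

Fix such a triple. The failure probabilities of $\mathrm{Estimate}$ given each of the $nk$ pools are independent variables in $[0,1]$ with mean at most $0.1$. Their average exceeds $0.2$ with probability at most $e^{-nk/50}$. For large $C_0$, a union bound shows that this average is at most $0.2$ for every triple, except with probability $q^{-2}$.

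Condition on such pools and on the history before a call. The $k$ runs are independent, and each fails with probability at most $0.2$. Except with probability $e^{-0.18k}\le q^{-2}$, more than half of the outputs lie within $E=C\omega/\ell$ of the target.

In that case the selected ball has radius at most $2E$ and contains an accurate output. Its center therefore has error at most $3E$. A union bound over the pool event and the $q-1$ calls finishes the proof. ∎

**Proof of Lemma 5.** Consider the affine function

$$A(y)=\mathbb E_{a\sim P_s}\big[H_s(a)+\langle\nabla\phi_s(a),y-a\rangle\big].$$

Convexity gives $A(p_s)\le0$, and (6) gives $A\ge-h$ on $K_s$. Suppose $H_s(y)>h$, and put $\theta=h/H_s(y)$. Then $p_s+\theta(y-p_s)\in K_s$, so

$$-h\le(1-\theta)A(p_s)+\theta A(y)\le\theta A(y).$$

Thus $A(y)\ge-\max\{h,H_s(y)\}$ for every $y$. It follows that

$$\mathbb E_{a,\xi}D_\xi(y,a)\le H_s(y)-A(y)\le2H_s(y)+h.\tag{11}$$

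Now let $r=(t-s)\gamma$ and $y\in B(p_t,7\gamma)$. Since $\|p_t-p_s\|\le2r$,

$$H_s(y)=\phi_t(y)-\phi_t(p_s)+2L\langle x_t-x_s,y-p_s\rangle\le H_t(y)+18Lr^2 .$$

The expression inside the absolute value in the lemma equals

$$D_\xi(y,a)-D_\xi(y',a)-\tfrac L2\|y-a\|^2+\tfrac L2\|y'-a\|^2 .$$

Both distances are at most $16r$, and both $D_\xi$ terms are nonnegative. Applying (11) to $y$ and $y'$ proves the claim. ∎

**Proof of Lemma 6.** Put $\hat r_i=\langle\hat v_i,a_i-y\rangle$. Nonexpansiveness of the projection gives

$$\|a_{i+1}-y\|_{A_i}^2\le\|a_i-y\|_{A_{i-1}}^2+\lambda\hat r_i^2-2\hat r_i+\hat v_i^\top A_i^{-1}\hat v_i .$$

The matrix determinant lemma gives

$$\lambda\hat v_i^\top A_i^{-1}\hat v_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}} .$$

When all observation errors are at most $\zeta$, we have $\|\hat v_i\|\le2V$ and hence $A_b\preceq(1+b)A_0$. We also have $|\hat r_i-r_i|\le2\rho\zeta$ and $\lambda|\hat r_i+r_i|\le3$. Summing over $i$ therefore yields

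$$\sum_i\Big(r_i-\frac\lambda2r_i^2\Big)\le\frac{1+n\log(1+b)}{2\lambda}+5b\rho\zeta.\tag{12}$$

For $|w|\le1$ we have $e^{-w+w^2/2}\le1-w+3w^2$. Since $|\lambda r_i|\le1$, for each fixed $y$ the variable

$$\exp\Big(\lambda\sum_i\big[\mathbb E_ir_i-3\lambda\mathbb E_ir_i^2-r_i+\tfrac\lambda2r_i^2\big]\Big)$$

has expectation at most one.

Take a $(\rho/b)$-net of $B$ with at most $(3b)^n$ points. By Markov's inequality, except with probability $e^{-\ell}$, the sum in the exponent is at most $(\ell+n\log(3b))/\lambda$ at every net point. Add (12) to this bound. Finally, moving $y$ to its nearest net point changes $\sum_i(\mathbb E_ir_i-3\lambda\mathbb E_ir_i^2)$ by at most $7\rho V\le4/\lambda$. ∎

## Appendix C. Proofs of the theorems

**Proof of Theorem 1.** Fix $t$, and let $z$ be the first iterate of its epoch. The estimate at $z$ has mean error at most $\sigma/q+nL\eta\le\omega$. On the event of Lemma 4, the at most $\ell$ corrections in $d_t$ add an error of at most $C\omega$.

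The complementary event has conditional probability at most $1/q$. On it we use $\|\nabla f(x_t)\|\le\|\nabla f(z)\|+LR$. We always have $\|\nabla f(z)\|\le\|\nabla f(x_t)\|+LR$, and $LR/q=L\gamma$. Consequently,

$$\mathbb E\min\{\|d_t-\nabla f(x_t)\|,\|\nabla f(x_t)\|\}\le C\omega+\frac1q\,\mathbb E\|\nabla f(x_t)\| .$$

Since $q\ge8$, Lemma 1 gives

$$\frac\gamma4\,\mathbb E\|\nabla f(x_t)\|\le\mathbb E[f(x_t)-f(x_{t+1})]+C\gamma\omega .$$

Summing over $t$ proves the bound.

In each epoch, the pools cost $nk\cdot N(2k+1)=\mathcal O(nq^2\ell^4)$ evaluations, and the first estimate costs $2nq^2$. For each $j<\ell$, there are at most $q/2^j$ corrections, each costing $\mathcal O(knq2^j\ell^2)$. The total per epoch is $\mathcal O(nq^2\ell^4)$, and there are $T/q$ epochs. ∎

**Proof of Theorem 2.** We work with the smoothed objective until the end of Step 5. Note that $G\gamma=2\kappa h$ and $\|x_t-p_t\|\le G/(2L)$. Every batch size $b$ in the algorithm satisfies $\log b\le C\ell$.

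By Proposition 1 and Markov's inequality, all calls satisfy $\|\hat g-g\|\le\zeta$, except with probability $1/\kappa$. The concentration events below concern the exact subgradients at the actual query points. We intersect them with this event and do not condition on it. We show by induction that every $P_t$ is certified.

*Step 1: initialization.* Suppose that $\|y-p_0\|\le s$ at the start of a stage. This holds in the first stage. On $B(y,2s)$, the exact vector $g(a;\xi)+2L(a-x_0)$ has mean $\nabla\phi_0(a)$ and norm at most $8G$. Lemma 6, with $|r_i|\le32Gs$, gives

$$\mathbb E_{a\sim P_0}\langle\nabla\phi_0(a),a-y'\rangle\le\frac{CL\gamma s}\ell\le\frac{Ls^2}8\qquad\text{for all }y'\in B(y,2s),$$

provided $C_0$ is large. Taking $y'=p_0$ and using strong convexity shows that the new mean is within $s/2$ of $p_0$. In the last stage, $K_0\subseteq B(y,2\gamma)\subseteq B(p_0,3\gamma)$. Hence the final $P_0$ is certified.

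*Step 2: sampling errors.* At a multiple of $q$, the bounded-differences inequality bounds the norm of the sampling error by

$$CG\sqrt{\frac{\ell}{\kappa^2\ell^3}}=\frac{CL\gamma}\ell,$$

except with probability $e^{-\ell}$.

At any other time $s$, let $e$ be the sampling error of the average of $b=n\kappa4^{j(s)}\ell^5$ copies of $X=g(a;\xi)-g(a';\xi)$. Apply Bernstein's inequality on a $(\gamma/b)$-net of $B(0,\gamma)$, using $\|X\|\le2G$. Except with conditional probability $e^{-\ell}$,

$$|\langle e,w\rangle|\le C\sqrt{\frac{n\ell\,\mathbb E\langle X,w\rangle^2}b}+\frac{CG\gamma n\ell}b\qquad\text{for all }\|w\|\le\gamma.\tag{13}$$

The last term also absorbs the discretization error. Since (13) is uniform in $w$, it applies to directions determined later.

*Step 3: error of the tracked gradient.* Suppose that $P_0,\dots,P_{t-1}$ are certified, and put

$$\bar e=d_{t-1}-\mathbb E_{a\sim P_{t-1}}\nabla f(a).$$

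This vector is the sum of one fresh-estimate error, at most $\ell$ correction errors, and finite-difference errors of total norm at most $C\ell\zeta$.

A correction made at time $s$ enters $d_{t-1}$ only if $s<t$ and $t-s^-\le2^{j(s)+1}$. For $y\in K_t$, apply Lemma 5 to $P_s$ and $P_{s^-}$ with $y'=p_t$. The function values cancel, so

$$\mathbb E|\langle X,y-p_t\rangle|\le C4^{j(s)}h .$$

Since $|\langle X,y-p_t\rangle|\le2G\gamma=4\kappa h$, the second moment is at most $C\kappa4^{j(s)}h^2$. By (13), this correction contributes at most $Ch/\ell^2$. Summing all contributions gives $|\langle\bar e,y-p_t\rangle|\le Ch/\ell$ on $K_t$. Scaling toward $p_t$, as in the proof of Lemma 5, extends this to

$$|\langle\bar e,y-p_t\rangle|\le\frac C\ell\big(h+H_t(y)\big)\quad\text{for all }y.\tag{14}$$

*Step 4: the next population.* We have $\|y_{t-1}-p_t\|\le3\gamma$. Thus the ball $B=B(y_{t-1},4\gamma)$ satisfies $K_t\subseteq B\subseteq B(p_t,7\gamma)$.

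Let $v(a)$ be the vector in line 1 of the loop with $g$ in place of $\hat g$, keeping the computed $d_{t-1}$. Its mean is $\nabla\phi_t(a)+\bar e$. Since $\|d_{t-1}\|\le3G\ell$, its norm on $B$ is at most $V=20G\ell$.

Fix $a\in B$ and $y\in K_t$, and write

$$r=\langle v(a),a-y\rangle,\qquad \bar r=\langle\nabla\phi_t(a),a-y\rangle,\qquad U=\bar r+2h .$$

Convexity gives $\bar r\ge H_t(a)-h$. Hence $U\ge H_t(a)+h$ and $|\bar r|\le U$. By (14),

$$|\mathbb Er-\bar r|\le CU/\ell .$$

The random part of $r$ is $W=\langle g(a;\x i)-g(a';\xi),a-y\rangle$, which can be written as

$$W=\Big[D_\xi(y,a)-\tfrac L2\|y-a\|^2\Big]+\Big[F(a;\xi)-F(y;\xi)-\langle g(a';\xi),a-y\rangle\Big].$$

In the first bracket, $D_\xi\ge0$, $\mathbb ED_\xi(y,a)\le H_t(y)-H_t(a)+\bar r\le U$, and $\|y-a\|\le8\gamma$. The second bracket has mean absolute value at most $CU$, by Lemma 5 with $s=t-1$. Therefore

$$\mathbb E|r|\le|\mathbb Er|+2\,\mathbb E|W|\le CU .$$

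Since $|r|\le8\gamma V=1/(\lambda\ell)$, we obtain $\lambda\,\mathbb Er^2\le CU/\ell$.

Now apply Lemma 6 with observation error $2\zeta$. Its right side is at most $Ch/\ell$. Thus $S=\mathbb E_{a\sim P_t}\langle\nabla\phi_t(a),a-y\rangle$ satisfies

$$S\le\frac C\ell(S+2h)+\frac{Ch}\ell .$$

For large $C_0$, this gives $S\le h$ for every $y\in K_t$. Hence $P_t$ is certified.

*Step 5: descent.* We used at most $2T+\log_2\kappa+1$ concentration events, each failing with probability at most $e^{-\ell}\le(\kappa T)^{-2}$. All populations are therefore certified, except with probability $C/\kappa$.

On this event, $\|2L(x_t-y_t)-\nabla M(x_t)\|\le2L\gamma$. Inequalities (3) and (9) give

$$M(x_{t+1})\le M(x_t)-\gamma\|\nabla M(x_t)\|+5L\gamma^2 .$$

Smoothing increases the initial gap by at most $L\gamma^2$. Summing over $t$ bounds the average of $\|\nabla M(x_t)\|$ by $\Delta_f/(\gamma T)+6L\gamma$. The failure event adds at most $CG/\kappa=CL\gamma$ in expectation, because $\|\nabla M\|\le G$.

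The original and smoothed objectives differ by at most $L\gamma^2$. By strong convexity, their proximal points differ by at most $2\gamma$, so their envelope gradients differ by at most $4L\gamma$. This proves the stated bound for the original objective.

*Step 6: cost.* Up to powers of $\ell$, the numbers of calls to $\hat g$ are

- $n\kappa^2$ for initialization,
- $n\kappa T$ for the inner solver,
- $\lceil T/q\rceil\kappa^2$ for the fresh estimates,
- $\sum_{2^j<q}(T/2^j)\,n\kappa4^j\le n\kappa qT$ for the corrections.

Each call costs $2n$ evaluations. Substituting $q=\Theta(\sqrt{\kappa/n})$ and using $n\le\kappa$ gives $\tilde{\mathcal O}(n^{3/2}\kappa^{3/2}T+n^2\kappa^2)$. ∎
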